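# A Minimax Analysis of Reward Privacy in Distributed Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Q-learning lets networked agents optimize the average of their local rewards without pooling them, and privacy is a common reason for using it. Yet its messages reveal the rewards exactly. We determine what it costs to keep them private, on every communication graph and over all interactive protocols.

Consider $N$ agents, $S$ states, $A$ joint actions, effective horizon $H$ and $K$ publicly observed episodes. Require that changing one agent's reward function changes the view of any $f$ other agents by at most $\varepsilon^2$ in KL divergence. For fixed $f$, small $\varepsilon$ and $8\le S\le A^H$, the minimax loss that remains with unlimited data is

$$\tilde\Theta\left(H\min\left\{1,\ \frac{\sqrt{\min\{S,KH\}}}{N\varepsilon}+\frac{\Lambda}{N}\right\}\right).$$

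The parameter $\Lambda$ is determined by the small vertex cuts of the graph. It ranges from $0$ to $\sqrt{NSA}/\varepsilon$. We give finite-time upper bounds under i.i.d. and Markovian observations.

## 1 Introduction

In cooperative multi-agent reinforcement learning, several agents control one environment and try to maximize the average of their rewards. In the distributed version, each agent observes only its own reward and talks only to its neighbours. Kar, Moura and Poor (2013) introduced QD-learning for this problem, and Lim and Lee (2025) gave a finite-time analysis of a constant step-size version.

Privacy is central to this model. All agents see the same trajectory, so without a privacy requirement they could forward their rewards and run a single-agent method. Exchanging Q-tables instead hides nothing (Section 2.2). We therefore ask how well a team can act if its rewards must really stay private, and how the answer depends on the network. Our contributions are as follows.

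1. We determine the minimax loss under KL privacy on every connected graph, up to a factor $O(f+\sqrt{f\ln SA})$ (Theorems 3.5 and 5.1).
2. We give a planner whose loss per step is $\tilde O(\sqrt{\min\{S,KH\}}/(N\varepsilon))$. Thus $KH$ decisions with long-range consequences cost no more, up to logarithms, than $KH$ unrelated decisions. In contrast, any method that gives an agent a Q-table incurs error of order $\min\{1,\sqrt{SA}/(N\varepsilon)\}$ in that table.
3. We identify the graphs on which this saving is available. The criterion involves vertex cuts and not the spectral gap. Deleting one edge from a ring can raise the required number of agents from logarithmic in $SA$ to order $\sqrt{SA}$.
4. The lower bound and the network term carry over to $(\varepsilon,\delta)$-differential privacy. For that notion we give a planning cost independent of $S$, which is nearly optimal for large state spaces.

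**Related Works:**

Recent work on networked Q-learning treats sample efficiency (Maity et al., 2026) and Byzantine attacks (Lee and Panagou, 2026). Reward functions have been protected by adding noise to the value function (Wang and Hegde, 2019) or to reward tables sent to an aggregator (Benvenuti et al., 2023). The latter is the closest work to ours. It calibrates its noise to a change in one table entry and has no communication graph. Another line protects the user who supplies a single episode (Qiao and Wang, 2024; Lu et al., 2026). Zhang et al. (2025) show that KL regularization gives privacy in bandits.

Privacy against the views of nodes in a network was studied by Cyffers and Bellet (2022). We take cancelling edge masks from Sabater et al. (2022) and Allouah et al. (2024). Ghazi et al. (2024) bound the error of private sums on a trust graph by covering and packing numbers. McGregor et al. (2010) and Cheu and Yan (2023) prove limits on private computation among mutually distrustful parties. We are not aware of a published minimax result for reward privacy in networked reinforcement learning.

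Several tools are borrowed. The pair of entropies in our planner appears in Bas-Serrano et al. (2021), for a different purpose. The lower bounds use the Beta prior of Steinke and Ullman (2017), a Fisher information bound in the style of Cai et al. (2024), and the cut-and-paste identity of Bar-Yossef et al. (2004).

## 2 Preliminaries

### 2.1 Multi Agent MDP

The model has states $\mathcal S$, joint actions $\mathcal A=\prod_{i=1}^N\mathcal A_i$, a kernel $P$, local rewards $r^i:\mathcal S\times\mathcal A\times\mathcal S\to[0,1]$ and a discount factor $\gamma\in[1/2,1)$. Write $S=|\mathcal S|$, $A=|\mathcal A|\ge2$ and $H=1/(1-\gamma)$. We allow $|\mathcal A_i|=1$, for an agent that has a stake in the outcome but no control. The functions $V^\pi,V^*,Q^*$ refer to $r^{\rm avg}=\frac1N\sum_ir^i$. The letters $c,C$ denote positive absolute constants.

The agents are the vertices of a known connected graph $\mathcal G=(\mathcal V,\mathcal E)$. Let $W$ be a symmetric doubly stochastic gossip matrix on $\mathcal G$, with second singular value $\sigma_2(W)<1$. A protocol runs in two phases.

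- **Training.** All agents observe $T$ transitions $(s_k,a_k,s_k')$, whose law does not depend on the rewards. Agent $i$ also observes $r^i(s_k,a_k,s_k')$.
- **Deployment.** The team plays $K$ episodes from initial states known in advance, with empirical distribution $\rho_0$. After each step, the episode ends with probability $1-\gamma$. States and joint actions are public.

Agents have private coins. Between steps they may exchange any finite number of messages in synchronous rounds. A message is seen only by the two ends of its edge. The loss is

$$\mathcal L=\langle\rho_0,V^*\rangle-\frac1K\,\mathbb E\big[\text{total of }r^{\rm avg}\text{ collected in deployment}\big]\in[0,H].$$

### 2.2 Distributed Q-learning and reward privacy

In the algorithm of Lim and Lee (2025), agent $i$ sends its table to its neighbours and updates it by

$$Q^i_{k+1}=\sum_jW_{ij}Q^j_k+\alpha\,e_{s_k,a_k}\Big(r^i_{k+1}+\gamma\max_aQ^i_k(s_k',a)-Q^i_k(s_k,a_k)\Big).$$

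Start from zero tables. At the first visit to any pair,

$$r^i_{k+1}=Q^i_{k+1}(s_k,a_k)/\alpha-\gamma\max_aQ^i_k(s_k',a),$$

and every neighbour of $i$ can evaluate the right side. The following definition rules out such leaks.

**Definition 2.1.** Fix an integer $1\le f\le N/4$ and $\varepsilon\in(0,1]$. A *coalition* is a set of at most $f$ agents, possibly empty. Its *view* consists of the public data and its members' rewards, coins and messages. Let $\mathbb P,\mathbb P'$ be the laws of this view under two reward profiles that differ only in the reward function of one agent outside the coalition.

- A protocol is *$\varepsilon$-private* if $\mathrm{KL}(\mathbb P\|\mathbb P')\le\varepsilon^2$.
- It is *$(\varepsilon,\delta)$-differentially private* (DP) if $\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+\delta$ for all events $E$.

Each condition must hold for every kernel, every coalition and every such pair of profiles.

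The first notion is KL privacy (Barber and Duchi, 2014; Cuff and Yu, 2016). Under any prior, a coalition that knows all other rewards gains at most $\varepsilon^2$ nats about $r^i$.

### 2.3 Pockets and exposure

For $U\subseteq\mathcal V$, let $\partial U$ be the set of vertices outside $U$ with a neighbour in $U$. A nonempty set $U$ is *exposed* if $|\partial U|\le f$, so that one coalition sees everything entering or leaving it. A *pocket* is an exposed set with at most $N/2$ vertices. Put

$$m=\sqrt{SA}/\varepsilon .$$

This is the noise level needed to hide one full reward table.

**Definition 2.2.** The *exposure* of $\mathcal G$ is

$$\Lambda=\max\Big\{\sum_\ell b_\ell:\ U_1,U_2,\dots\text{ are disjoint pockets},\ 0\le b_\ell\le|U_\ell|,\ \sum_\ell b_\ell^2\le m^2\Big\},$$

with $\Lambda=0$ if there are no pockets.

In particular, $\Lambda=0$ when $\mathcal G$ is $(f+1)$-connected. Exposure is a packing parameter, and the next lemma supplies the matching cover.

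**Lemma 2.3.** There are sets $\mathcal D,\mathcal Z\subseteq\mathcal V$ with

$$|\mathcal D|\le(2f+1)\Lambda,\qquad|\mathcal Z|\le(2f+1)(1+\Lambda^2/m^2),$$

such that every exposed set is contained in $\mathcal D$ or meets $\mathcal Z$. If $\Lambda<m$, then $\mathcal D$ is the union of all pockets.

Appendix A proves this by uncrossing. Agents in $\mathcal D$ will withhold their rewards, and agents in $\mathcal Z$ will supply noise.

## 3 Error Analysis : i.i.d. observation model

In this section the training pairs are i.i.d., and each pair has probability at least a known $d_{\min}>0$.

### 3.1 Notations and error decomposition

Set

$$n=\lfloor d_{\min}T/8\rfloor,\qquad\beta=\frac{\delta}{4SHT},\qquad\iota=\ln\frac{4S^2A}{\beta},\qquad L=\ln\frac4\delta,$$

with $\delta=1$ when only $\varepsilon$-privacy is required. Assume $n\ge2S^2H^2\iota$.

The first $n$ visits to each pair give a public empirical kernel $\hat P$. They also give each agent a table $\hat R^i$ of empirical mean rewards, rounded down to multiples of $1/n$. Let $\hat R^{\rm avg}=\frac1N\sum_i\hat R^i$. If some pair has fewer than $n$ visits, the agents send nothing and play a fixed action.

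Let $\rho$ be the equal mixture of $\rho_0$ and the uniform distribution. For a stationary policy $\pi$, let $\nu^\pi$ and $\mu^\pi$ be its normalized discounted occupancy measures under $(P,\rho_0)$ and $(\hat P,\rho)$, respectively. Write $\mu(s)=\sum_a\mu(s,a)$. The measures $\mu^\pi$ form the polytope $\Omega$ of nonnegative solutions of

$$\mu(s')=(1-\gamma)\rho(s')+\gamma\sum_{s,a}\mu(s,a)\hat P(s'\mid s,a).\tag{1}$$

Each $\mu\in\Omega$ comes from the policy $\pi_\mu(a\mid s)=\mu(s,a)/\mu(s)$.

**Lemma 3.1.** The first two statements below each fail with probability at most $\beta$. All three hold together with probability at least $1-3\beta$.

1. Every pair is visited at least $n$ times.
2. Entrywise, $|\hat P-P|\le1/(2SH)$, and consequently $\nu^\pi\le2\mu^\pi$ for all $\pi$.
3. For all $\pi$ and all $x\in\mathbb R^{SA}$,

$$\langle\rho_0,V^*-V^\pi\rangle\le4H\underbrace{\|x-\hat R^{\rm avg}\|_\infty}_{\text{consensus error}}+2H\underbrace{\max_{\mu\in\Omega}\langle\mu-\mu^\pi,x\rangle}_{\text{optimality error}}+8H^2\sqrt{\iota/n}.$$

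Appendix B.1 contains the proof. We use two protocols. The first pays for privacy through the consensus error, and the second mainly through the optimality error.

### 3.2 Analysis of Consensus Error

**Protocol I (masked gossip).**

1. The ends of each edge $\{i,j\}$ share an independent mask $\zeta^{ij}=-\zeta^{ji}\sim\mathcal N(0,N\sigma^2I)$. Each $z\in\mathcal Z$ draws $\xi^z\sim\mathcal N(0,\sigma^2I)$.
2. Agent $i$ forms $y^i=\mathbf 1_{i\notin\mathcal D}\hat R^i+\mathbf 1_{i\in\mathcal Z}\,\xi^i+\sum_j\zeta^{ij}$.
3. The agents average these tables with $W$ for $J=\lceil\ln(2N^3SA)/(1-\sigma_2(W))\rceil$ rounds. Let $x$ be agent 1's result.
4. Agent 1 relays an optimal deterministic policy of $(\hat P,x)$, and the team plays it.

**Theorem 3.2.** Protocol I is $\varepsilon$-private with $\sigma=m$, and $(\varepsilon,\delta)$-DP with $\sigma=m\sqrt{6L}$. In both cases,

$$\mathbb E\|x-\hat R^{\rm avg}\|_\infty\le\frac CN\Big(f\Lambda+\frac\sigma m\sqrt{f\ln SA}\,(m+\Lambda)\Big).$$

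See Appendix B.2. When $\Lambda<m$, the term $m$ may be far too large. To avoid it, no agent can be shown the table.

### 3.3 Analysis of Optimality Error

Let $M=\min\{S,KH\}$, and let $\mathrm{Ent}$ denote Shannon entropy. Given a table $x$, the planner solves one of two concave programs. If $KH\le S$, it solves

$$\max_{\mu\in\Omega}\ \langle\mu,x\rangle+\eta_1\mathrm{Ent}(\mu)+\eta_2\sum_s\mu(s)\,\mathrm{Ent}(\pi_\mu(\cdot\mid s)).\tag{2}$$

Call the maximizer $\mu_x$ and its policy $\pi_x$. Each action is drawn from $\pi_x$ when it is needed.

If $KH>S$, it maximizes over distributions $q$ on deterministic policies, with $\mu_q=\sum_\pi q(\pi)\mu^\pi$:

$$\max_q\ \langle\mu_q,x\rangle+\eta_1\mathrm{Ent}(\mu_q)+\frac{\eta_2}S\mathrm{Ent}(q).\tag{3}$$

One policy is drawn from the maximizer $q_x$ and announced.

The two regularizers take values in $[0,\eta_1\ln SA]$ and $[0,\eta_2\ln A]$. In either case, the expected optimality error is therefore at most

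$$\eta_1\ln SA+\eta_2\ln A.\tag{4}$$

**Lemma 3.3.** If $\eta_1,\eta_2>0$ and $\|x-x'\|_\infty\le1/N$, then both

$$\sum_s\mu_x(s)\,\mathrm{KL}\big(\pi_x(\cdot\mid s)\,\|\,\pi_{x'}(\cdot\mid s)\big)\qquad\text{and}\qquad\frac1S\mathrm{KL}(q_x\|q_{x'})$$

are at most $1/(4N^2\eta_1\eta_2)$.

The bound contains no factor of $H$, although Q-values can move by $H/N$. A change of reward enters the objective only through the occupancy measure, and the first entropy keeps that measure nearly fixed. The second entropy turns this into a bound on what observers see. Appendix B.3 gives the proof.

Differential privacy needs a tail bound, which we obtain from the second entropy alone.

**Lemma 3.4.** Use (2), for any $K$, with $\eta_1=0$ and $\eta_2=32H\sqrt{L(K+L)}/(N\varepsilon)$. Suppose Lemma 3.1(2) holds and $\|x-x'\|_\infty\le1/N$. Then the laws of the $K$ episodes satisfy $\mathbb P_x(E)\le e^\varepsilon\mathbb P_{x'}(E)+\delta/4$ for every $E$.

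Appendix B.4 proves this by a total variance argument, in the spirit of Azar et al. (2013).

**Protocol II (hidden planning).** Suppose $\Lambda<m$, and let $\mathcal B=\mathcal V\setminus\mathcal D$. If $|\mathcal B|\le2f$, the team plays a fixed action. Otherwise, the agents in $\mathcal B$ run the planner on $x=\frac1N\sum_{i\in\mathcal B}\hat R^i$ by secure multiparty computation. Only the sampled actions, or the sampled policy, are revealed and relayed to everyone. No computational assumption is used.

### 3.4 Final error

Define

$$\Gamma=\frac{\sqrt{M\ln A\,\ln SA}}{\varepsilon},\qquad\Gamma_{\rm DP}=\frac{H\sqrt{L(K+L)}\,\ln A}{\varepsilon}.$$

**Theorem 3.5.** Suppose $n\ge2S^2H^2\iota$. On every connected graph there is an $\varepsilon$-private protocol with

$$\mathcal L\le CH^2\sqrt{\frac\iota n}+\frac{CH}N\Big(\Gamma+\big(f+\sqrt{f\ln SA}\big)\Lambda\Big),$$

and an $(\varepsilon,\delta)$-DP protocol with

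$$\mathcal L\le CH^2\sqrt{\frac\iota n}+\frac{CH}N\Big(\Gamma_{\rm DP}+\big(f+\sqrt{fL\ln SA}\big)\Lambda\Big).$$

The proof, in Appendix B.5, uses Protocol I when $\Lambda\ge m$ and Protocol II otherwise. Solving for $T$ gives the sample complexity.

**Corollary 3.6.** The first term in either bound is at most $\epsilon_1$ after

$$T=\tilde O\left(\frac1{d_{\min}}\Big(\frac{H^4}{\epsilon_1^2}+S^2H^2\Big)\right)$$

training samples.

## 4 Error Analysis : Markovian observation model

Now let the training data be one trajectory of a behaviour policy, whose stationary distribution gives each pair mass at least $d_{\min}$. Suppose that after $\tau$ steps, from any starting pair, the chain is within $d_{\min}/2$ of stationarity in total variation.

**Theorem 4.1.** Theorem 3.5 remains true if also $n\ge8\tau\iota$. Corollary 3.6 gains the additive term $\tilde O(\tau/d_{\min})$.

Only the visit counts need a new argument, which is in Appendix B.6.

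## 5 Lower bounds

**Theorem 5.1.** There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $8\le S\le A^H$. Consider any protocol on $\mathcal G$ that is $\varepsilon$-private, or is $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon^2/(4SA)$. On some instance,

$$\mathcal L\ge\frac{cH}N\big(\min\{N,\Gamma_-\}+\Lambda\big),\qquad\Gamma_-=\frac{\sqrt{M\ln A\,\ln(SA/M)}}{\varepsilon}.$$

This holds even if the kernel is public and each agent knows its own reward function.

Let $T\to\infty$ in the i.i.d. model. Together with the trivial bound $\mathcal L\le H$, Theorems 3.5 and 5.1 then determine the $\varepsilon$-private minimax loss within a factor $O(f+\sqrt{f\ln SA})$. If $\Lambda=0$ and $M\le\sqrt{SA}$, they match up to an absolute constant, for all $f\le N/4$.

For the network term, we divide exposed sets into two teams and plant one state-action pair that both teams like. Privacy limits the Fisher information leaving each exposed set. The cut-and-paste identity then shows that a pair liked by both teams resembles a pair liked by neither.

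**Corollary 5.2.** Under the same privacy assumptions, suppose some fixed agent can compute an estimate $\hat Q$ from its view. Then, on every graph, some instance has $\mathbb E\|\hat Q-Q^*\|_\infty\ge c\min\{1,m/N\}$.

Both results are proved in Appendix C.

## 6 Discussion

The table takes $f=1$ and lazy Metropolis weights. Its last column gives the number of agents needed for loss $\epsilon_1H$ with small $\epsilon_1$, up to logarithms.

| Graph | $1-\sigma_2(W)$ | Order of $\Lambda$ | Agents needed |
|---|---|---|---|
| Complete | $\Theta(1)$ | $0$ | $\sqrt M/(\varepsilon\epsilon_1)$ |
| Ring | $\Theta(N^{-2})$ | $0$ | $\sqrt M/(\varepsilon\epsilon_1)$ |
| Path | $\Theta(N^{-2})$ | $\min\{N,m\}$ | $\sqrt{SA}/(\varepsilon\epsilon_1)$ |
| Star | $\Theta(N^{-1})$ | $\min\{N,m\sqrt N\}$ | $SA/(\varepsilon\epsilon_1)^2$ |

Lim and Lee (2025) experiment on rings and stars. The star mixes faster, but the ring is optimal for privacy and the star has the largest possible order of exposure.

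If calibrated to hide a whole reward function, the input perturbation of Benvenuti et al. (2023) gives loss $\tilde O(Hm/\sqrt N)$. This is optimal on the star and far from optimal on the ring. For example, take $u$ binary state variables and $v$ agents with binary actions, where $u\le vH$. For small constant loss per step, order $\sqrt{KHv(u+v)}/\varepsilon$ agents suffice on a ring. A path needs order $2^{(u+v)/2}/\varepsilon$.

There is also an impossibility result. If every agent has at least two actions, then $\ln A\ge N\ln2$, and Theorem 5.1 gives $\mathcal L\ge cH$ on every graph. For unrestricted rewards and public actions, strong privacy requires many more reward holders than acting agents.

The results have the following limits.

- Under $(\varepsilon,\delta)$-DP, our bounds match up to logarithms for fixed $f$ when $\Lambda\ge\min\{m,\Gamma_{\rm DP}\}$, or when $\ln S\asymp H\ln A$ and $KH\le\sqrt S$. They do not match in general.
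- Protocol II uses generic secure computation, and we do not bound its running time or communication.
- Both protocols are model-based, and we do not claim that the sample complexity is optimal.
- Coalitions are assumed to follow the protocol.

## 7 Conclusion

We have characterized the loss that reward privacy imposes in the distributed Q-learning model. One part depends on how many distinct decisions the team displays. The other depends on how many agents can be surrounded by a small coalition. Natural next steps are to obtain the planning cost $\Gamma$ under $(\varepsilon,\delta)$-DP when $KH\ll S$, and to handle agents that deviate from the protocol.

## A Appendix : Packing and covering exposed sets

**Lemma A.1.** Let $\mathcal F$ be a family of exposed sets that contains every exposed subset of each of its members. For any $Y\subseteq\bigcup\mathcal F$, some pairwise disjoint members of $\mathcal F$ cover at least $|Y|/(2f+1)$ vertices of $Y$.

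*Proof.* For sets $U,U'$, put $X=U\setminus(U'\cup\partial U')$ and $X'=U'\setminus(U\cup\partial U)$. A vertex of $\partial X$ lies in $U\cup\partial U$ and outside $U'\cup X$. Hence $\partial X\subseteq(\partial U\setminus U')\cup(\partial U'\cap U)$. Combining this with the symmetric inclusion gives

$$|\partial X|+|\partial X'|\le|\partial U|+|\partial U'|.\tag{5}$$

Order $\mathcal F$ by boundary size, then by size, breaking remaining ties arbitrarily. For $v\in Y$, let $U_v$ be the first member containing $v$.

Join each $v\in Y$ to the vertices of $\partial U_v\cap Y$. This auxiliary graph has at most $f|Y|$ edges. By Turán's theorem, it has an independent set $Y'$ of size at least $|Y|/(2f+1)$.

Process $Y'$ in decreasing order of $U_v$, and select $v$ if no previously selected $u$ has $v\in U_u$. The selected sets cover $Y'$. It remains to show that they are disjoint.

Let $u$ be selected before $v$, so $v\notin U_u$. If $u\in U_v$, then $U_u\preceq U_v\preceq U_u$, contradicting $v\notin U_u$. Form $X,X'$ from $U_u,U_v$. Since $Y'$ is independent, $u\in X$ and $v\in X'$.

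By (5), either $|\partial X|\le|\partial U_u|$ or $|\partial X'|\le|\partial U_v|$. In the first case $X\in\mathcal F$, and minimality gives $X=U_u$. In the second case, likewise, $X'=U_v$. Either way, $U_u\cap U_v=\emptyset$. ∎

*Proof of Lemma 2.3.* If $\Lambda=0$, there are no pockets and we take $\mathcal D=\emptyset$. Otherwise, put $t=m^2/\Lambda$ and let $\mathcal D$ be the union of the pockets of size at most $t$.

Lemma A.1 gives disjoint pockets $U_\ell$ of size at most $t$ whose total size is $a\ge|\mathcal D|/(2f+1)$. If $a>0$, the weights $b_\ell=|U_\ell|\min\{1,m/\sqrt{ta}\}$ are feasible in Definition 2.2. Therefore $\Lambda\ge\min\{a,\sqrt{a\Lambda}\}$, which gives $a\le\Lambda$.

Let $\mathcal Z\subseteq\mathcal V\setminus\mathcal D$ be an inclusion-minimal set meeting all exposed sets not contained in $\mathcal D$. By minimality, each $z\in\mathcal Z$ lies in an exposed set containing no other vertex of $\mathcal Z$. Apply Lemma A.1 to the exposed sets that contain at most one vertex of $\mathcal Z$. This gives $k\ge|\mathcal Z|/(2f+1)$ disjoint exposed sets, each meeting $\mathcal Z$.

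At least $k-1$ of these sets are pockets. If $k\ge2$, then $\Lambda>0$, and these pockets have size greater than $t$ because they are not contained in $\mathcal D$. Giving each the weight $\min\{t,m/\sqrt{k-1}\}$ yields

$$\Lambda\ge\min\{(k-1)t,\ m\sqrt{k-1}\}.$$

Either alternative implies $k-1\le\Lambda^2/m^2$.

Finally, every pocket satisfies $\min\{|U|,m\}\le\Lambda$. If $\Lambda<m$, this gives $|U|<m<t$, so $U\subseteq\mathcal D$. ∎

## B Appendix : Proofs of the upper bounds

Put $\lambda=2L/\varepsilon\ge2$ and $Y=\ln(d\mathbb P/d\mathbb P')$. Markov's inequality, applied to the event $Y>\varepsilon$, gives

$$\mathbb E_{\mathbb P}e^{\lambda Y}\le e^L\quad\Longrightarrow\quad\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+\delta/4\ \text{ for all }E.\tag{6}$$

The training trajectory has the same law under all reward profiles. We therefore condition on it in the privacy proofs.

### B.1 Proof of Lemma 3.1

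By the Chernoff bound, a given pair has fewer than $n$ visits with probability at most $e^{-d_{\min}T/8}\le e^{-\iota}$. A union bound proves (1).

For each pair, draw an i.i.d. sequence of next states in advance and use its entries at successive visits. This defines $\hat P$ even when (1) fails. By Hoeffding's inequality, the entrywise bound in (2) fails with probability at most $2S^2Ae^{-n/(2S^2H^2)}\le\beta$.

When that bound holds, the uniform part of $\rho$ absorbs the error in the flow equation:

$$2\mu^\pi(s')\ge(1-\gamma)\rho_0(s')+\gamma\sum_{s,a}2\mu^\pi(s,a)P(s'\mid s,a).$$

Iterating gives $2\mu^\pi\ge\nu^\pi$.

For (3), let $R^{\rm avg}$ be the true mean reward table and put $y=R^{\rm avg}+\gamma(P-\hat P)V^*$. The variable $r^{\rm avg}(s,a,s')+\gamma V^*(s')$ lies in $[0,H]$. Hence, with probability at least $1-\beta$,

$$\|y-\hat R^{\rm avg}\|_\infty\le H\sqrt{\iota/n}+1/n\le2H\sqrt{\iota/n}.$$

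Let $g(s,a)=V^*(s)-Q^*(s,a)\ge0$. The flow equation gives $\langle\mu,g\rangle=(1-\gamma)\langle\rho,V^*\rangle-\langle\mu,y\rangle$ for all $\mu\in\Omega$. Also $\langle\mu^{\pi^*},g\rangle=0$ for an optimal policy $\pi^*$. Thus

$$\langle\rho_0,V^*-V^\pi\rangle=H\langle\nu^\pi,g\rangle\le2H\langle\mu^\pi,g\rangle=2H\langle\mu^{\pi^*}-\mu^\pi,y\rangle.$$

Replacing $y$ by $x$ costs at most $4H\|x-y\|_\infty$, which proves (3). ∎

### B.2 Proof of Theorem 3.2

Fix a coalition $\mathcal C$ and an agent $i\notin\mathcal C$. Give the coalition every $y^j$ in addition to its view. All subsequent messages and actions are then post-processing. If $i\in\mathcal D$, nothing it sees depends on $r^i$.

Otherwise, the component of $i$ in $\mathcal G-\mathcal C$ is exposed and is not contained in $\mathcal D$. It therefore contains a path from $i$ to some $z\in\mathcal Z$.

Suppose $\hat R^i$ is replaced by $\hat R^i-u$, where $\|u\|_2^2\le SA$. Add $u$ to each mask along the path, oriented towards $z$, and to $\xi^z$. All tables $y^j$ stay the same, as do all masks and noises known to $\mathcal C$.

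The two views are thus the same function of two Gaussian vectors whose means have squared Mahalanobis distance

$$\kappa^2\le SA\Big(\frac1{\sigma^2}+\frac{N-1}{N\sigma^2}\Big)\le\frac{2SA}{\sigma^2}.$$

The Gaussians have KL divergence $\kappa^2/2$, which is at most $\varepsilon^2$ when $\sigma=m$. They also have $\mathbb Ee^{\lambda Y}=e^{\lambda(\lambda+1)\kappa^2/2}$, which is at most $e^L$ when $\sigma=m\sqrt{6L}$. With (6), this proves both privacy claims.

The masks cancel in $\bar y=\frac1N\sum_iy^i$. The Gaussian maximal inequality gives

$$\mathbb E\|\bar y-\hat R^{\rm avg}\|_\infty\le\big(|\mathcal D|+\sigma\sqrt{2|\mathcal Z|\ln(2SA)}\big)/N.$$

Moreover, $\mathbb E\sum_i\|y^i\|_2^2\le2N^3SA\sigma^2$, so

$$\mathbb E\|x-\bar y\|_\infty\le\sigma_2(W)^J\sqrt{2N^3SA}\,\sigma\le\sigma/N.$$

Lemma 2.3 completes the proof. ∎

### B.3 Proof of Lemma 3.3

Every $\mu\in\Omega$ has $\mu(s)\ge1/(2SH)$, and entropy has infinite slope at zero. The maximizers of (2) and (3) are therefore strictly positive.

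Write $\mu,\mu'$ for the occupancy measures of the maximizers at $x,x'$. Subtract the two first-order conditions and pair the result with the difference of the maximizers. This gives

$$\eta_1\langle\mu-\mu',\ln\mu-\ln\mu'\rangle+\eta_2B=\langle\mu-\mu',x-x'\rangle,$$

where, for (2) and (3) respectively,

$$B=\langle\mu-\mu',\ln\pi_x-\ln\pi_{x'}\rangle,\qquad B=\frac1S\langle q_x-q_{x'},\ln q_x-\ln q_{x'}\rangle.$$

In each case, $B$ is the quantity in the lemma plus the nonnegative quantity obtained by exchanging $x$ and $x'$.

Put $z=\|\mu-\mu'\|_1$. By Pinsker's inequality, the first term on the left is at least $\eta_1z^2$. Hence

$$\eta_2B\le\frac zN-\eta_1z^2\le\frac1{4N^2\eta_1}.\qquad∎$$

### B.4 Proof of Lemma 3.4

Write $\eta=\eta_2$, and let $V_x$ solve

$$V_x(s)=\eta\ln\sum_a\exp\big((x+\gamma\hat PV_x)(s,a)/\eta\big).$$

The policy $\pi_x=\exp((x+\gamma\hat PV_x-V_x)/\eta)$ solves (2). Indeed, the objective equals $(1-\gamma)\langle\rho,V_x\rangle-\eta\sum_s\mu(s)\mathrm{KL}(\pi_\mu(\cdot\mid s)\|\pi_x(\cdot\mid s))$.

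Set $b=H/(N\eta)$, $w=(V_x-V_{x'})/\eta$ and $\ell=\ln(\pi_x/\pi_{x'})$. By contraction, $|w|\le b$, and hence $|\ell|\le2b$. The choice of $\eta$ gives

$$\lambda b=\tfrac1{16}\sqrt{L/(K+L)}\le\tfrac1{16}.$$

By Lemma 3.1(2), we can write $\ell=v+\gamma Pw-w$ with $|v|\le3b/(2H)$.

Let $\psi(s)=\mathbb E_a\ell(s,a)^2$, where $a\sim\pi_x(\cdot\mid s)$. We have $\mathbb E_ae^{-\ell}=1$, and $e^t\le1+t+t^2$ for $|t|\le1$. It follows that

$$0\le\mathbb E_a\ell\le\psi,\qquad\mathbb E_ae^{2\lambda\ell}\le1+6\lambda^2\psi.\tag{7}$$

Set $w=0$ after termination. Jensen's inequality and $(\ell-v)^2\ge\ell^2/2-v^2$ give

$$\mathbb E[w(s_{t+1})^2\mid s_t]\ge\mathbb E_a(w+\ell-v)^2\ge w(s_t)^2+\frac{\psi(s_t)}4-\frac{5b^2}H.$$

Sum over an episode, whose expected length is $H$. From every initial state, $\mathbb E\sum_t\psi(s_t)\le20b^2$. Expanding the product and applying the Markov property, as in Khasminskii's lemma, yields

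$$\mathbb E\prod_t\big(1+6\lambda^2\psi(s_t)\big)\le\sum_{k\ge0}(120\lambda^2b^2)^k\le e^{240\lambda^2b^2}.$$

By (7), the running product of $e^{2\lambda\ell(s_t,a_t)}/(1+6\lambda^2\psi(s_t))$ is a nonnegative supermartingale. Cauchy–Schwarz therefore gives $\mathbb Ee^{\lambda\sum_t\ell(s_t,a_t)}\le e^{120\lambda^2b^2}$.

For $K$ independent episodes the bound is $e^{120K\lambda^2b^2}\le e^L$. Apply (6). ∎

### B.5 Proof of Theorem 3.5

The failure event in Lemma 3.1 contributes at most $3\beta H\le1/T$ to the loss. If $\Lambda\ge m$, use Protocol I. Its optimality error is zero, so Lemma 3.1 and Theorem 3.2 give both claims.

Now let $\Lambda<m$. If $|\mathcal B|\le2f$, then $|\mathcal D|\ge N/2$, so $\mathcal L\le H\le2(2f+1)H\Lambda/N$. Assume henceforth that $|\mathcal B|\ge2f+1$.

*Secure channels.* No $f$ vertices separate two vertices of $\mathcal B$, because one of their components would be a pocket. By Menger's theorem, any two nonadjacent vertices of $\mathcal B$ are joined by $f+1$ internally disjoint paths. Send each message as $f+1$ uniform additive shares along these paths (Dolev et al., 1993). A coalition containing neither endpoint misses a share and sees only independent uniform values. A coalition containing an endpoint can generate the shares from the message.

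*Secure computation.* We use the following theorem of Ben-Or, Goldwasser and Wigderson (1988). Suppose at least $2f+1$ parties have pairwise private channels. Then they can evaluate any function on a finite domain so that the view of any $f$ parties who follow the protocol can be simulated exactly from their inputs and the output.

Our inputs are finite by rounding. Random bits are obtained as the XOR of bits supplied by all of $\mathcal B$. A coalition's view is therefore a post-processing of the public data and the planner's outputs.

The output probabilities must be rounded to dyadic numbers. There are finitely many, and all are positive. Values, divergences and trajectory laws are continuous in them, uniformly over kernels and rewards. Fine enough rounding thus changes the loss by at most $1/T$, the KL divergence by at most $\varepsilon^2/4$, and each law by at most $\delta/8$ in total variation.

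*KL privacy.* One agent changes $x$ by at most $1/N$ in each entry. Choose

$$\eta_1=\frac{\Gamma}{N\ln SA},\qquad\eta_2=\frac{\Gamma}{N\ln A},\qquad\text{so that}\quad\frac1{4N^2\eta_1\eta_2}=\frac{\varepsilon^2}{4M}.$$

For program (3), Lemma 3.3 bounds the divergence by $\varepsilon^2/4$. For program (2), the chain rule shows that the divergence of the deployment equals

$$KH\sum_s\nu^{\pi_x}(s)\,\mathrm{KL}\big(\pi_x(\cdot\mid s)\|\pi_{x'}(\cdot\mid s)\big).$$

The ratio $\nu^{\pi_x}(s)/\mu_x(s)$ is at most $2$ when Lemma 3.1(2) holds, and is always at most $2SH$. Averaging over training bounds the divergence by $(2+2SH\beta)\varepsilon^2/4\le3\varepsilon^2/4$. This leaves room for rounding.

*Differential privacy.* Use the parameters of Lemma 3.4. The total additive error is at most $\delta/4+\beta+(1+e)\delta/8\le\delta$.

*Loss.* The consensus error is at most $|\mathcal D|/N\le(2f+1)\Lambda/N$. By (4), the expected optimality error is at most $2\Gamma/N$ in the KL case and $32\Gamma_{\rm DP}/N$ in the DP case. Apply Lemma 3.1. ∎

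### B.6 Proof of Theorem 4.1

The construction from next states drawn in advance remains valid, so only Lemma 3.1(1) needs checking.

Fix a pair and a residue $r\in\{0,\dots,\tau-1\}$. Consider the times $r+j\tau$ for $1\le j\le k$, where $k=\lfloor T/\tau\rfloor-1\ge T/(2\tau)$. Given the history up to $\tau$ steps earlier, the pair occurs at each such time with probability at least $d_{\min}/2$.

By binomial domination, it occurs at fewer than $kd_{\min}/4$ of these times with probability at most

$$e^{-kd_{\min}/16}\le e^{-n/(4\tau)}\le e^{-2\iota}.$$

The union over pairs and residues has probability at most $TSAe^{-2\iota}\le\beta$. Outside this event, each pair has at least $\tau kd_{\min}/4\ge n$ visits. ∎

## C Appendix : Proofs of the lower bounds

Assume the privacy conditions of Theorem 5.1. In each construction, agent $i$'s reward function is encoded by a vector $X^i\in\{0,1\}^d$ with $d\le SA$. Write $\Sigma=\sum_iX^i$. We use $\gamma^H\ge1/4$ throughout.

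### C.1 Two lemmas

**Lemma C.1.** Suppose all entries of all the $X^j$ are independent, and let $\theta=\mathbb EX^i$. If $Y$ is a function of the view of a coalition not containing $i$, then

$$\mathbb E\big\|\mathbb E[X^i\mid Y]-\theta\big\|_2^2\le2\varepsilon^2.$$

*Proof.* Put $u(Y)=\mathbb E[X^i\mid Y]-\theta$ and $v=\mathbb E\|u(Y)\|_2^2$.

Under KL privacy, convexity gives $I(X^i;Y)\le\varepsilon^2$. Divergence from a product law is at least the sum of the marginal divergences. Pinsker's inequality then gives $2v\le I(X^i;Y)$.

Under DP, let $Y'$ be an independent copy of $Y$. Put $F=\langle u(Y),X^i-\theta\rangle$ and $F'=\langle u(Y'),X^i-\theta\rangle$. Both are bounded by $d$ in absolute value, and their laws satisfy the DP inequality in both directions. Also $\mathbb EF'=0$ and $\mathbb E|F'|\le\sqrt v/2$. Integrating the tails of the positive and negative parts gives

$$v=\mathbb EF\le\sinh(\varepsilon)\,\mathbb E|F'|+2d\delta\le\varepsilon\sqrt v+2d\delta.$$

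Hence $v\le\varepsilon^2+4d\delta\le2\varepsilon^2$. ∎

**Lemma C.2.** Arrange the coordinates in groups $j$, each with $q\ge2$ options $l$. Let $g(j,l)\ge0$ be determined by the view of a coalition with at most one member. Suppose the law of the totals $G_j=\sum_lg(j,l)$ does not depend on the rewards. Put

$$\omega=\mathbb E\sum_jG_j,\qquad\bar p=\omega^2\Big/\mathbb E\sum_jG_j^2.$$

If $\varepsilon\le\sqrt{\bar p}/400$, then some reward profile satisfies

$$\frac1N\,\mathbb E\sum_{j,l}g(j,l)\Big(\max_{l'}\Sigma(j,l')-\Sigma(j,l)\Big)\ge c\,\omega\min\Big\{1,\frac{\sqrt{\bar p}\,\ln q}{N\varepsilon}\Big\}.$$

*Proof.* Let $b=\log_2q$ and $k=\min\{N-1,\lfloor b\sqrt{\bar p}/(200\varepsilon)\rfloor\}\ge1$. Draw the entries of $\theta$ independently from $\mathrm{Beta}(b,b)$. Give $k$ agents outside the coalition independent Bernoulli vectors with mean $\theta$, and give all other agents zero rewards.

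Condition on $\theta$. Since $\mathbb E\|g\|_2^2\le\omega^2/\bar p$, Lemma C.1 and Cauchy–Schwarz give $\mathbb E\langle g,\Sigma-k\theta\rangle\le2k\varepsilon\omega/\sqrt{\bar p}$.

Given the rewards $X$, the vector $g$ is independent of $\theta$. By conjugacy, $\mathbb E[\Sigma-k\theta\mid X]=\frac{2b}{k+2b}(\Sigma-k/2)$. Therefore

$$\mathbb E\langle g,\Sigma-k/2\rangle\le\Big(1+\frac k{2b}\Big)\frac{2k\varepsilon\omega}{\sqrt{\bar p}}\le\frac{k\omega}{100}.\tag{8}$$

On $[0.75,0.85]$, the Beta density is at least $(4t(1-t))^{b-1}\ge2/q$. In a group, choose one of the first $q-1$ options with $\theta\ge3/4$ if there is one, and choose the last option otherwise. This shows

$$\mathbb E\max_l\theta(j,l)\ge\tfrac12+\tfrac14(1-e^{-1/10})\ge\tfrac12+\tfrac1{50}.$$

By Jensen's inequality, $\mathbb E\max_l\Sigma(j,l)\ge k/2+k/50$. The totals $G_j$ are independent of $X$. Together with (8), this shows that the quantity in the lemma averages at least $k\omega/(100N)$. ∎

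*Proof of Corollary 5.2.* Make all states absorbing. Within a state, differences of $Q^*$ then equal differences of the average reward. Pair the actions to obtain $S\lfloor A/2\rfloor\ge SA/3$ groups of two. In each group, select the option with larger $\hat Q$. Its reward gap is at most $2\|\hat Q-Q^*\|_\infty$. Apply Lemma C.2 with all $G_j=1$. ∎

### C.2 The planning term in Theorem 5.1

Let $h=\max\{1,\lfloor\log_A(S/(4KH))\rfloor\}$ and $q=A^h$. Then $h\le\min\{H,S\}$ and $\ln(SA/M)\le5h\ln A$.

A *gadget* is an $A$-ary tree in which $h$ actions select one of $q$ options, followed by a corridor of $h-1$ states for each option. In gadget $j$, option $l$ pays $X^i(j,l)$ to agent $i$ at the last tree action and at each corridor step. Other steps pay zero.

Every episode starts at one extra state. From that state, and from the end of each gadget, the process moves to the root of a uniformly random gadget.

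Use as many gadgets $p$ as fit in $S-1$ states. If $h=1$, then $p=S-1$. Otherwise a gadget has at most $hq$ states and $q\le S/(4KH)$, so $p\ge KH/h$.

Let $g(j,l)$ count selections of option $l$ in gadget $j$ during deployment. The timing of selections and the sequence of gadgets do not depend on the actions. Hence $\mathcal L$ equals the left side of Lemma C.2 multiplied by

$$\frac1K\sum_{t<h}\gamma^t\ge\frac h{4K}.$$

The number $G$ of selections in one episode satisfies $\mathbb P(G\ge k)=\gamma^{h+(k-1)(2h-1)}$. Thus $\mathbb EG\ge H/(8h)$ and $\mathbb EG^2\le8(\mathbb EG)^2$. Since the gadgets are drawn uniformly,

$$\omega\ge\frac{KH}{8h},\qquad\mathbb E\sum_jG_j^2\le\omega+\frac{8\omega^2}p,\qquad\bar p\ge\frac{\min\{\omega,p\}}9\ge\frac M{72h}\ge\frac1{72}.$$

For small $\varepsilon_0$, Lemma C.2 applies to the empty coalition. It gives

$$\mathcal L\ge cH\min\Big\{1,\frac{\sqrt{Mh}\,\ln A}{N\varepsilon}\Big\}\ge\frac{c'H}N\min\{N,\Gamma_-\}.\tag{9}$$

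### C.3 The network term in Theorem 5.1

It remains to find an instance with $\mathcal L\ge cH\Lambda/N$.

We first show $\Gamma_-\ge c\ln SA$. Since $S\le A^H$, we have $M\ln A\ge\frac12\ln SA$. If $M\le\sqrt{SA}$, also $\ln(SA/M)\ge\frac12\ln SA$. If $M>\sqrt{SA}$, use $M\ge c\ln^2(SA)$ and $\ln(SA/M)\ge\ln2$.

As $\Lambda\le N$, inequality (9) settles the case $\Lambda\le C_1\ln SA$ for any fixed $C_1$. Assume from now on that $\Lambda>C_1\ln SA$, with $C_1$ large.

**Step 1: the MDP.** Take a deterministic tree with $S'=\lfloor S/3\rfloor$ absorbing leaves, all at depth $h=\lceil\log_AS'\rceil\le H+1$. Levels of sizes $\lceil S'/A^j\rceil$, for $0\le j\le h$, use at most $2S'+h\le S$ states. All episodes start at the root. Rewards are paid only on the $d=S'A\ge SA/4$ leaf-action pairs.

Let $\hat\jmath$ be the last state-action pair of a uniformly random episode if that pair is at a leaf, and let $\hat\jmath=\bot$ otherwise. For every reward profile, $\mathbb P(\hat\jmath\ne\bot)=\gamma^h\ge1/8$. An episode's expected total reward is $H$ times its expected last reward, so

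$$\mathcal L=\frac HN\,\mathbb E\Big[\mathbf 1_{\hat\jmath\ne\bot}\big(\max_j\Sigma_j-\Sigma_{\hat\jmath}\big)\Big].\tag{10}$$

**Step 2: two teams.** Take $k$ pockets with positive weights attaining $\Lambda$. Equal weights show $\Lambda\ge\min\{k,m\sqrt k\}$, so $k\le\max\{\Lambda,\Lambda^2/m^2\}$.

If every $b_\ell\le\Lambda/2$, divide the pockets greedily into two teams, each of weight at least $\Lambda/4$.

Otherwise, say $b_1>\Lambda/2$. Use the two sets $U_1$ and $\mathcal V\setminus(U_1\cup\partial U_1)$ as the teams, each with weight $b_1/2$. The second set is exposed and has at least $N/2-f\ge|U_1|/2$ vertices.

After scaling weights down, we have disjoint exposed sets with $b_\ell\le|U_\ell|$ and $\sum_\ell b_\ell^2\le m^2$, and each team has weight exactly $\Lambda/4$.

Choose $n_\ell=\lceil b_\ell\rceil$ *active* agents in $U_\ell$, and give all other agents zero rewards. The number of active agents is $n_*\le2\Lambda+\Lambda^2/m^2$.

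Let $c_1=2^{-10}$. For $x,y\in[0,1]^d$, give the active agents of $U_\ell$ independent Bernoulli entries with means

$$\theta_{\ell j}=\frac12+c_1\frac{b_\ell}{n_\ell}x_j\ \ \text{(first team)},\qquad\theta_{\ell j}=\frac12+c_1\frac{b_\ell}{n_\ell}y_j\ \ \text{(second team)}.$$

With $\Delta=c_1\Lambda/4$, we have $\mathbb E\Sigma_j=n_*/2+\Delta(x_j+y_j)$.

**Step 3: Fisher information.** Treat each $U_\ell$ as a block, and let the remaining agents and the environment form one more block. Let $\Pi$ record the public data and all messages between blocks.

The blocks' inputs and coins are independent. They remain independent given $\Pi$, by induction, because each entry of $\Pi$ is a function of one block's data and the earlier entries. By Bayes' rule, the density of $\Pi$ relative to its law at $\theta\equiv1/2$ factors as

$$p_\theta(\Pi)=\prod_\ell\phi_\ell(\Pi,\theta_\ell),\tag{11}$$

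where each $\phi_\ell$ is a polynomial in $\theta_\ell$ with bounded coefficients.

Let $\Pi_\ell$ consist of the public data and the messages entering or leaving $U_\ell$. Apply the same independence property to $U_\ell$ and its complement. Since $\Pi$ is determined by $\Pi_\ell$ and the data of the complement,

$$\mathbb E[X^i\mid\Pi]=\mathbb E[X^i\mid\Pi_\ell]\qquad(i\in U_\ell).$$

The coalition $\partial U_\ell$ sees $\Pi_\ell$, so Lemma C.1 applies to these posterior means. The score for $\theta_{\ell j}$ is

$$s_{\ell j}=\sum_{i\text{ active in }U_\ell}\frac{\mathbb E[X^i_j\mid\Pi]-\theta_{\ell j}}{\theta_{\ell j}(1-\theta_{\ell j})}.$$

The denominator is at least $3/16$. By the triangle inequality, $\sum_j\mathbb Es_{\ell j}^2\le64n_\ell^2\varepsilon^2$.

Differentiating $\int p_\theta=1$ in $\theta_{\ell j}$ and $\theta_{\ell'j}$ and using (11) gives $\mathbb Es_{\ell j}s_{\ell'j}=0$ for $\ell\ne\ell'$.

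For $z\in[-1,1]^d$, set $x=z^+$ and $y=z^-$, its positive and negative parts. Let $p_z$ be the resulting density and $I_j(z)$ the Fisher information for $z_j$. For almost every $z$,

$$\sum_jI_j(z)\le64c_1^2\varepsilon^2\sum_\ell b_\ell^2\le64c_1^2SA\le256c_1^2d.\tag{12}$$

**Step 4: planting.** Draw $z$ uniformly from $[-1,1]^d$ and, independently, a uniform coordinate $j$. Keeping the other coordinates fixed, let $p_{uv}$ be the density when $(x_j,y_j)=(u,v)$. The planted instance is $p_{11}$.

Write $\mathsf h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$, which is at least the total variation distance. As $z_j$ runs from $-1$ to $1$, the densities trace a curve through $p_{01}$, $p_{00}$, $p_{10}$ and $p_z$. Its $\mathsf h$-length is

$$\ell_j=\frac12\int_{-1}^1\sqrt{I_j(z)}\,dz_j.$$

By (11), $p_{11}p_{00}=p_{10}p_{01}$. Hence $\mathsf h(p_{11},p_{00})=\mathsf h(p_{10},p_{01})\le\ell_j$, and so $\mathsf h(p_{11},p_z)\le2\ell_j$. Jensen's inequality and (12) give

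$$\mathbb E_{z,j}\,\mathrm{TV}(p_{11},p_z)\le32c_1=1/32.$$

Under $p_z$, the coordinate $j$ is independent of $\hat\jmath$. Thus $\hat\jmath\notin\{j,\bot\}$ with probability $\gamma^h(1-1/d)\ge1/16$. Under the planted distribution, this event therefore has probability at least $1/32$.

**Step 5: the loss.** Given $z$ and $j$, the planted mean of $\Sigma_j$ exceeds every other mean by at least $\Delta$. By Hoeffding's inequality, some coordinate of $\Sigma$ deviates from its mean by more than $\Delta/4$ with probability at most

$$2d\exp\big(-\Delta^2/(8n_*)\big)\le2d\exp\big(-c\min\{\Lambda,m^2\}\big).$$

This is at most $1/64$ when $C_1$ is large and $\varepsilon_0$ is small.

With probability at least $1/64$, we therefore have $\hat\jmath\ne\bot$ and $\Sigma_j-\Sigma_{\hat\jmath}\ge\Delta/2$. By (10), some reward profile has

$$\mathcal L\ge\frac{H\Delta}{128N}\ge\frac{cH\Lambda}N.$$

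Taking the worse of this instance and the one in (9) proves Theorem 5.1. ∎
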